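# An exact sandwich relaxation for moral hazard problems, with sharp rates in the number of alternate actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke and Ryan (2015) propose solving moral hazard problems through a max-min-max "sandwich" relaxation with one no-jump constraint. They assert that it is tight under the monotone likelihood ratio property (MLRP). An explicit example shows that this can fail. When the alternate action may be a lottery and the value of output is bounded, the relaxation is exact for every compact action set, with no monotonicity assumption.

Our main results determine the error when the lottery uses at most $k$ actions. Assume also that the principal's payoff is strongly concave in the agent's utility, and that likelihood ratios are bounded and continuous in mean square. The worst-case error is then of exact order $k^{-1/3}$. It is of exact order $k^{-(1+2s/d)/3}$ when actions are $d$-dimensional and the density is smooth of order $s$. For $d=1$ and $s=2$ this is $k^{-5/3}$, and MLRP does not improve it. If moreover the principal is risk neutral, $s\ge2$, and expected outputs identify the action in a Lipschitz way, the exponent triples at almost every vector of output prices, up to a logarithmic factor when $s=2$. That exponent is also sharp. No constraint qualification is used, and the cost of effort need only be continuous.

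**Key Words:** Principal-agent, Moral hazard, No-jump constraint, Rate of convergence

**JEL Code:** C61, D82, D86

## 1 Introduction

In a moral hazard problem, incentive compatibility (IC) imposes one constraint for every action to which the agent might jump. A solution method must discard most of these constraints without much changing the principal's value. This paper determines how many have to be kept.

The first-order approach keeps only the agent's first-order condition. This is legitimate under conditions such as those of Rogerson (1985) and Jewitt (1988), but not in general (Mirrlees, 1999). Ke and Ryan (2015) instead keep one adversarially chosen no-jump constraint. Their *sandwich* problem maximizes over a target action, minimizes over an alternate action, and then maximizes over contracts. Their Theorems 1 and 2 assert that, under MLRP and related conditions, this problem has the same value as the principal's problem once a bound on the agent's utility is suitably chosen.¹

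These theorems do not hold as stated. Example 2 below has scalar output, a polynomial MLRP density, square-root utility and linear cost, and its sandwich value is strictly too high.

We therefore let the alternate action be a lottery. The innermost problem still has a single no-jump constraint. When the value of output is bounded, this relaxation is exact for every compact action set, without MLRP and without a search for a utility bound. Exactness is in the spirit of surrogate duality (Greenberg and Pierskalla, 1970). The substantial question is how many actions the lottery needs.

We answer it under a curvature condition (A1) and a mean-square condition (A2) on likelihood ratios, both stated in Section 2. With at most $k$ actions in the lottery, the error is as follows, where $\alpha=1+2s/d$.

| Further assumptions | Error | Sharpness |
|---|---|---|
| None | $O(k^{-1/3})$ | matching worst-case lower bound |
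| Actions in $\mathbb R^d$, density smooth of order $s$ | $O(k^{-\alpha/3})$ | matching worst-case lower bound, even under MLRP if $d=1$ and $s\ge2$ |
| Also $s\ge2$, a risk-neutral principal, Lipschitz identification of the action, and almost every price vector | $O(k^{-\alpha})$, times $(\log k)^\alpha$ if $s=2$ | no larger exponent is possible |

Under (A1) and (A2) we also give a three-step procedure. It returns a contract whose loss is $O(k^{-1/3})$ under every best response of the agent.

The main obstacle is that the multipliers on the no-jump constraints have no a priori bound. Slater's condition fails, and the outer maximization includes actions that cannot be implemented at all. We show that capping the total multiplier at $1/\eta$ costs only $O(\eta)$ in the principal's overall problem, and then trade this cost against the error from using few actions. The lower bounds show that the trade-off is real.

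Several tools come from elsewhere. Restoring IC by giving the agent a small share of the principal's payoff is known for risk-neutral parties (Carroll, 2015; Dütting, Roughgarden and Talgam-Cohen, 2021). We use an implicit version that allows risk aversion and unbounded wages. Our iteration is that of Frank and Wolfe (1956), analyzed as in Jaggi (2013). Our thinning of a lottery follows Maurey's sampling argument as refined by Makovoz (1996) and Siegel and Xu (2021). The latter obtain the rate $k^{-1/2-s/d}$ for smoothly parameterized dictionaries.

Section 2 gives the model and reviews earlier methods. Section 3 defines the relaxation and states the main results. Section 4 develops the procedure. Appendix A contains the remaining proofs.

¹ Statement numbers refer to the version of April 30, 2015. A revision appeared as Ke and Ryan (2018). We have not compared its hypotheses with those of the 2015 version, and our claims concern the 2015 version.

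## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent chooses $a$ in a compact metric space $\mathbb A$ at a continuous cost $c(a)$. Output $x$ lies in a $\sigma$-finite measure space $\mathcal X$ and has density $f(x,a)>0$. The map $a\mapsto f(\cdot,a)$ is continuous into $L^1$, and $E_a$ denotes expectation under $f(\cdot,a)$.

A contract is a measurable function $w:\mathcal X\to[\underline w,\infty)$. The agent's utility $u$ on $[\underline w,\infty)$ and the principal's utility $v$ on $\mathbb R$ are concave and $C^2$, with positive derivatives. The value of output $\pi$ is measurable and bounded, and we fix constants $\pi_-<\pi_+$ with $\pi_-\le\pi\le\pi_+$. Boundedness is an addition to the model of Ke and Ryan; Section 4.4 treats an unbounded case. Put

$$V(w,a)=E_a\,v(\pi-w),\qquad U(w,a)=E_a\,u(w)-c(a).$$

The principal solves

$$\sup_{w,a}\ \{V(w,a):\ U(w,a)\ge\underline U,\ \ U(w,a)\ge U(w,\hat a)\text{ for all }\hat a\in\mathbb A\}.\tag{P}$$

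The first constraint is individual rationality (IR). The constraint indexed by $\hat a$ is the *no-jump constraint* at $\hat a$. We assume that (P) is feasible. Some constant wage $w_0$ then satisfies $u(w_0)-\min c\ge\underline U$. Define

$$v_0=v(\pi_--w_0),\qquad C_0=\frac{[v(\pi_+-\underline w)-v_0]\,v'(\pi_--w_0)}{u'(w_0+\pi_+-\pi_-)}>0 .$$

Offering $w_0$ guarantees the principal at least $v_0$.

**Terminology and notation**

We write $\operatorname{val}(\cdot)$ for optimal values, with $\sup\emptyset=-\infty$. Let $\mathcal W(a)$ be the set of contracts that satisfy IR at $a$ and have $V(w,a)>-\infty$. By concavity, $U(w,a)$ is finite for these contracts. Call $a$ *admissible* if $\mathcal W(a)\neq\emptyset$, which is equivalent to $\underline U+c(a)<\sup u$. Let

$$\Delta(w,a,\hat a)=U(w,\hat a)-U(w,a),\qquad R(w,a)=\sup_{\hat a}\Delta(w,a,\hat a)\ge0 .$$

Let $\mathcal H_a=L^2(f(x,a)dx)$, with norm $\|\cdot\|_a$, and let $r_a(\hat a)=f(\cdot,\hat a)/f(\cdot,a)-1$. For a measure $\mu$ on $\mathbb A$, the symbols $\Delta(w,a,\mu)$ and $r_a(\mu)$ denote integrals over $\hat a$.

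The quantitative results use two conditions.

**(A1)** There is $\sigma>0$ such that $\phi(x,z)=v(\pi(x)-u^{-1}(z))$ satisfies $\phi_{zz}\le-\sigma$ for all $x$ and all $z$ in the range of $u$.

**(A2)** For each $a$, the map $r_a:\mathbb A\to\mathcal H_a$ is well defined and continuous. There is $\chi<\infty$ with $\|r_a(\hat a)\|_a\le\chi$ for all $a,\hat a$.

Condition (A1) holds whenever $-u''/(u')^3$ is bounded away from zero. This covers CARA utility, and CRRA utility with coefficient at least $1/2$ and $\underline w>0$. Since $\phi$ decreases in $z$, (A1) gives

$$V(w,a)\le v(\pi_+-\underline w)-\tfrac\sigma2\|u(w)-u(\underline w)\|_a^2.\tag{1}$$

Hence $u(w)\in\mathcal H_a$ for $w\in\mathcal W(a)$. Under (A2),

$$\Delta(w,a,\hat a)=E_a[u(w)r_a(\hat a)]-c(\hat a)+c(a)$$

is then finite and continuous in $\hat a$.

Finally, let $\mathbb A\subset\mathbb R^d$ and let $s\ge1$ be an integer. We call $f$ *$s$-smooth with constant $L$* if, for all $a,a_0\in\mathbb A$, there is a polynomial $Q$ of degree less than $s$, with coefficients in $\mathcal H_a$, such that

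$$\|r_a(\hat a)-Q(\hat a)\|_a\le L|\hat a-a_0|^s\quad\text{for all }\hat a\in\mathbb A.$$

For convex $\mathbb A$, a uniform bound on the $s$-th derivatives of $r_a$ suffices, by Taylor's theorem. Throughout, $\alpha=1+2s/d$.

### 2.2 Existing approaches

Grossman and Hart (1983) observe that, for a fixed action, the constraints are linear in $u(w)$. We use this repeatedly. Mirrlees (1999) and Araujo and Moreira (2001) add no-jump constraints to the first-order condition. Renner and Schmedders (2015) use polynomial optimization when the agent's expected utility is rational in the action. Azevedo and Wolff (2025) give conditions for the first-order approach at high reservation utility, and a dual algorithm with finitely many no-jump constraints for other cases. Shen et al. (2025) compute approximately feasible optimal lotteries when the action set is finite.

Convergence rates are known for constraint generation in a single convex semi-infinite program, under hypotheses that bound the multipliers (Eftekhari and Thompson, 2018; Oustry and Cerulli, 2023). To our knowledge, no earlier work determines how many no-jump constraints a given accuracy requires in (P).

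Ke and Ryan (2015) call $b$ *tight at optimality* if it is the largest utility the agent receives in an optimal solution of (P). Their Theorem 1 asserts that, for such $b$,

$$\operatorname{val}(\mathrm P)=\max_a\min_{\hat a}\max_w\{V(w,a):U(w,a)\ge b,\ \Delta(w,a,\hat a)\le0\}.\tag{2}$$

For scalar output, their condition on $f$ is MLRP: $f_a/f$ is nondecreasing in $x$. We test (2) on the following problem.

**Example 1.** Let $\mathcal X=[-1,1]$, $\mathbb A=[\frac14,\frac34]$ and $e(x)=x^2-\frac13$. Take

$$f(x,a)=\tfrac12\big(1+ax+h(x,a)\big),\qquad h=p(a)e(x),\qquad p(a)=-\tfrac12(a-\tfrac12)^2 .$$

Let $u(w)=\sqrt{2w}$, $\underline w=\frac12$, $v(t)=t$ and $c(a)=a/3$. With $\kappa=8$ and $Z=25\kappa$, let

$$\underline U=Z,\qquad \pi(x)=\tfrac12(Z+x)^2+\tfrac{45}4\kappa\,e(x).$$

Then $\pi$ is increasing and $2f\ge\frac15$. MLRP holds because

$$4(ff_{ax}-f_af_x)=1+2p'x+(ap'-p)(x^2+\tfrac13)\ge\tfrac14 .$$

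Write $u(w)=Z+x+y(x)$. Let $\langle\cdot\rangle$ be the uniform average on $\mathcal X$, and put $y_1=\langle xy\rangle$, $y_2=\langle ey\rangle$ and $\|y\|^2=\langle y^2\rangle$. We have $E_ax=a/3$, $\langle e^2\rangle=\frac4{45}$ and $(x-\frac a3)(1+ax)=(1-\frac{a^2}3)x+ae$. Therefore

$$U(w,a)=Z+E_ay=Z+\langle y\rangle+ay_1+p(a)y_2$$

and

$$V(w,a)=\kappa p(a)-(Z+\tfrac a3)E_ay-(1-\tfrac{a^2}3)y_1-ay_2-\langle(x-\tfrac a3)hy\rangle-\tfrac12E_ay^2.\tag{3}$$

The last four terms sum to $-E_a[(x-\frac a3)y+\frac12y^2]$, which is at most $\frac12\operatorname{Var}_a(x)$. Thus

$$V(w,a)\le\kappa p(a)-(Z+\tfrac a3)E_ay+\tfrac16\qquad\text{whenever }p(a)\le0.\tag{4}$$

Let $(w,a)$ be feasible, so that $E_ay\ge0$. At an endpoint of $\mathbb A$, (4) gives $V\le-\frac14+\frac16<0$. At an interior $a$, the no-jump constraints at $\frac14$ and $\frac34$ read

$$y_1+\tfrac12(\tfrac34-a)y_2\ge0,\qquad -y_1+\tfrac12(a-\tfrac14)y_2\ge0 .$$

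Their sum gives $y_2\ge0$. Since $a\ge\frac12(\frac34-a)$, a nonnegative combination of them gives $(1-\frac{a^2}3)y_1+ay_2\ge0$. By (3),

$$V\le8p+|p|\,\|y\|-\tfrac1{10}\|y\|^2\le8p+\tfrac52p^2 .$$

So $V<0$ unless $a=\frac12$ and $y=0$. That pair is feasible and has $V=0$. It is the unique optimum, $\operatorname{val}(\mathrm P)=0$, and $b=Z$ is tight at optimality. ◀

## 3 The sandwich relaxation

Let $\mathcal P_k$ be the set of probability measures on $\mathbb A$ supported on at most $k$ points. Let $\mathcal P_\infty$ be the set of all Borel probability measures on $\mathbb A$. For $1\le k\le\infty$, consider

$$\sup_{a}\ \inf_{\mu\in\mathcal P_k}S(a,\mu),\qquad S(a,\mu)=\sup\{V(w,a):w\in\mathcal W(a),\ \Delta(w,a,\mu)\le0\}.\tag{SAND$_k$}$$

Write $(\mathrm{SAND}_k|b)$ when $b$ replaces $\underline U$. The right side of (2) is $(\mathrm{SAND}_1|b)$. The object of study is the gap

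$$G_k=\operatorname{val}(\mathrm{SAND}_k)-\operatorname{val}(\mathrm P).$$

**Lemma 1.** We have $G_1\ge G_2\ge\dots\ge G_\infty\ge0$. If $b$ is tight at optimality, then

$$\operatorname{val}(\mathrm P)\le\operatorname{val}(\mathrm{SAND}_k|b)\le\operatorname{val}(\mathrm{SAND}_k).$$

*Proof.* The sets $\mathcal P_k$ increase with $k$, and a feasible pair satisfies $\Delta(w,a,\mu)\le0$ for every $\mu$. For the second claim, apply this to an optimal pair with $U(w,a)=b$, and note that $b\ge\underline U$. □

**Example 2** (Example 1 continued). Take $a=\frac12$ and any $\hat a=\frac12+\tau$, where $|\tau|\le\frac14$. Let

$$y=y^0-E_ay^0,\qquad y^0=-\tfrac14e-\tfrac{\tau}{30}x.$$

The minimum wage is respected and $U(w,a)=Z$. Since $y_1=-\tau/90$ and $y_2=-1/45$, we have $\Delta(w,a,\hat a)=\tau y_1-\frac12\tau^2y_2=0$. Also

$$E_ay^2\le\tfrac32\|y^0\|^2=\tfrac1{120}+\tfrac{\tau^2}{1800}.$$

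By (3),

$$V(w,\tfrac12)\ge\frac{11\tau}{1080}+\frac1{90}-\frac1{240}-\frac{\tau^2}{3600}>\frac1{250}.$$

Thus $\operatorname{val}(\mathrm{SAND}_1|b)\ge\frac1{250}>0=\operatorname{val}(\mathrm P)$ at the tight bound. This contradicts (2), and hence Theorems 1 and 2 of Ke and Ryan (2015). Their argument rests on perturbations of one sign, whereas $y$ changes sign.

For each interior action, Example 1 used a single nonnegative combination of two no-jump constraints. So $G_2=0$ in this example. ◀

Our first theorem replaces (2). By Lemma 1, its bounds on the value also hold at a tight $b$, but there is no need to find one.

**Theorem 1.**

(i) $G_\infty=0$. Suppose also that (A1) and (A2) hold and that $a^*$ attains the supremum in $(\mathrm{SAND}_\infty)$. Then (P) has an optimal solution $(w^*,a^*)$. Moreover, if $w_n$ is feasible for the problem defining $S(a^*,\mu_n)$, and both $V(w_n,a^*)$ and $S(a^*,\mu_n)$ tend to $\operatorname{val}(\mathrm P)$, then $u(w_n)\to u(w^*)$ in $\mathcal H_{a^*}$.

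(ii) Under (A1) and (A2), $G_k\le(C_0+8\chi^2/\sigma)\,k^{-1/3}$ for all $k$.

(iii) If in addition $\mathbb A\subset\mathbb R^d$ and $f$ is $s$-smooth with constant $L$, then $G_k\le Ck^{-\alpha/3}$ for all $k$. The constant $C$ depends only on $C_0,\sigma,\chi,s,d,L$ and the diameter of $\mathbb A$.

The cost function enters these bounds only through $w_0$. The next result shows that the rates cannot be improved.

**Theorem 2.** In each case below there are a constant $c_*>0$ and, for every $k$, an instance with the stated properties. The instances satisfy (A1) and (A2), and the constants named in Theorem 1 can be taken independent of $k$.

(i) For any $s\ge2$: $\mathcal X$ and $\mathbb A$ are intervals, $f$ is $s$-smooth and satisfies MLRP, $\pi$ is increasing, $c$ is increasing and convex, and (P) has a solution. At the bound $b$ that is tight at optimality,
$$\operatorname{val}(\mathrm{SAND}_k|b)-\operatorname{val}(\mathrm P)\ge c_*k^{-(1+2s)/3}.$$

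(ii) For any $s,d\ge1$: $\mathbb A\subset\mathbb R^d$, $f$ is $s$-smooth, and $G_k\ge c_*k^{-\alpha/3}$.

(iii) With no smoothness required: $G_k\ge c_*k^{-1/3}$.

These lower bounds persist if the no-jump constraints at the $k$ alternate actions are imposed separately.

In particular, no fixed number of no-jump constraints makes the relaxation tight throughout the MLRP class. The instances in Theorem 2 are finely tuned to $k$, however, and at typical prices convergence is much faster.

**Theorem 3.** Let $v(t)=t$, assume (A1) and (A2), and let $f$ be $s$-smooth on $\mathbb A\subset\mathbb R^d$ with $s\ge2$. Let $g:\mathcal X\to\mathbb R^n$ be bounded and measurable. Suppose that $m(a)=E_ag$ satisfies $|m(a)-m(a')|\ge\ell|a-a'|$ for some $\ell>0$ and all $a,a'$. Replace $\pi$ by $\pi+\theta\cdot g$.

(i) For Lebesgue-almost every $\theta\in\mathbb R^n$,
$$G_k=O(k^{-\alpha})\ \text{ if }s\ge3,\qquad G_k=O\big((\log k/k)^{\alpha}\big)\ \text{ if }s=2.$$
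The constants depend on the instance and on $\theta$.

(ii) For every $\alpha'>\alpha$ there are an instance of this kind, a constant $c_*>0$ and a nonempty open set of $\theta$ on which $G_k\ge c_*k^{-\alpha'}$ for all $k$.

For example, suppose that effort is scalar, $s=2$, and $E_a\pi$ has slope bounded away from zero on an interval $\mathbb A$. Taking $g=\pi$, the gap is $O((\log k/k)^5)$ at almost every price of output. Ke, Yao, Ye and Zhang (2022) obtain a different kind of generic regularity for bilevel programs, using singularity theory. Our argument uses the convexity of the principal's value in $\theta$.

The proofs are in Appendix A and use the lemmas of Section 4. The exponents arise as follows. Fining the principal $1/\eta$ per unit of IC violation, instead of forbidding violations, raises her value by $O(\eta)$. In the dual problem, the fine limits the total multiplier to $1/\eta$. Replacing the multiplier by an unbiased random one with $k$ atoms costs only a variance term, of order $k^{-\alpha}/\eta^2$. The effort cost enters linearly, so its regularity is irrelevant. Balancing the two errors gives $k^{-\alpha/3}$. At almost every price, large multipliers can occur only near the target action, where they are easy to approximate, and the cube root disappears.

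## 4 The sandwich procedure

Assume (A1) and (A2). The procedure has two inputs, $\eta>0$ and an integer $k\ge1$. We write $\delta_{\hat a}$ for the unit mass at $\hat a$.

**THE SANDWICH PROCEDURE WITH LOTTERIES**

**(Step 1) Characterize the contract.** For admissible $a$ and a finitely supported measure $\mu\ge0$, let $w_{a,\mu}$ solve

$$\frac{v'(\pi-w)}{u'(w)}=\max\left\{\frac{v'(\pi-\underline w)}{u'(\underline w)},\ \lambda+\int\Big(1-\frac{f(x,\hat a)}{f(x,a)}\Big)d\mu(\hat a)\right\},\tag{5}$$

where $\lambda\ge0$ is the least number for which IR holds.

**(Step 2) Choose the actions.** For each admissible $a$, start from $\mu_0=0$. For $t=0,\dots,k-1$, take a best response $\hat a_t$ to $w_{a,\mu_t}$ and set

$$\mu_{t+1}=\frac t{t+2}\,\mu_t+\frac2{t+2}\,\frac{\delta_{\hat a_t}}\eta .$$

Among all pairs $(w_{a,\mu_t},a)$ with $t<k$, select a pair $(w,a)$ at which $V-R/\eta$ is within $\eta$ of its supremum over these pairs.

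**(Step 3) Restore incentive compatibility.** If $V(w,a)<v_0+C_0\eta$, return the constant wage $w_0$. Otherwise return the pointwise solution $w^\eta$ of

$$u(w^\eta)=u(w)+\eta\,[v(\pi-w^\eta)-v_0].\tag{6}$$

**Theorem 4.** Assume (A1) and (A2), and let $\tilde w$ be the returned contract. The agent has a best response to $\tilde w$. For every best response $a'$, the pair $(\tilde w,a')$ is feasible for (P) and

$$V(\tilde w,a')\ge\operatorname{val}(\mathrm{SAND}_k)-(C_0+1)\eta-\frac{8\chi^2}{\sigma\eta^2k}.$$

With $\eta=k^{-1/3}$, the loss relative to $\operatorname{val}(\mathrm P)$ is $O(k^{-1/3})$.

The searches over actions in Step 2 remain global searches. The faster rates in Theorems 1(iii) and 3 concern the value of the relaxation, and we do not claim them for this iteration.

### 4.1 Analysis of Step 1

Fix an admissible $a$. For finitely supported $\mu\ge0$, define

$$\mathcal L(w,\mu)=V(w,a)-\Delta(w,a,\mu),\qquad D(a,\mu)=\sup_{w\in\mathcal W(a)}\mathcal L(w,\mu).$$

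For $\mu\ne0$, the definitions give

$$S\big(a,\mu/\mu(\mathbb A)\big)\le D(a,\mu).\tag{7}$$

When $\mu$ has one atom, (5) is the generalized Mirrlees-Holmström contract of Ke and Ryan.

**Lemma 2.** Assume (A1) and (A2). The contract $w_{a,\mu}$ is well defined and attains $D(a,\mu)$. For every finitely supported $\nu\ge0$,

$$D(a,\nu)\le\mathcal L(w_{a,\mu},\nu)+\frac1{2\sigma}\|r_a(\nu)-r_a(\mu)\|_a^2.\tag{8}$$

*Proof.* The left side of (5) equals $-\phi_z(x,z)$ at $z=u(w)$. It increases in $z$ at rate at least $\sigma$. It tends to infinity as $z\to\sup u$, by (A1) if $u$ is unbounded and because $u'\to0$ otherwise.

Hence $\phi(x,z)+tz$ has a unique maximizer $\zeta(x,t)$ over the range of $u$. This maximizer is nondecreasing and $1/\sigma$-Lipschitz in $t$. It equals $u(\underline w)$ for $t\le0$ and tends to $\sup u$ as $t\to\infty$.

Equation (5) says that $u(w)=\zeta(x,\lambda-r_a(\mu))$. This function lies in $\mathcal H_a$. Its mean is continuous in $\lambda$ and tends to $\sup u$. So the least $\lambda\geq 0$ satisfying IR exists, and IR binds if $\lambda>0$. Write $z_\mu=u(w_{a,\mu})$ and $t=\lambda-r_a(\mu)$. Strong concavity gives, for every $z$ in the range of $u$,

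$$\phi(x,z)+tz\le\phi(x,z_\mu)+tz_\mu-\tfrac\sigma2(z-z_\mu)^2 .$$

Taking $z=u(\underline w)$ shows that $V(w_{a,\mu},a)$ is finite. Now take $z=u(w)$ with $w\in\mathcal W(a)$, integrate, and use $\lambda E_a(z-z_\mu)\ge0$. We obtain

$$\mathcal L(w,\mu)\le\mathcal L(w_{a,\mu},\mu)-\tfrac\sigma2\|z-z_\mu\|_a^2 .$$

Consequently

$$\mathcal L(w,\nu)-\mathcal L(w_{a,\mu},\nu)\le-\tfrac\sigma2\|z-z_\mu\|_a^2-E_a\big[(z-z_\mu)(r_a(\nu)-r_a(\mu))\big].$$

Maximizing the right side over $z\in\mathcal H_a$ proves (8). □

### 4.2 Analysis of Step 2

Theorem 3 needs a version of Step 2 in which the fine depends on the deviation. Let $\omega:\mathbb A\to[\eta,\infty)$ be continuous, and put

$$V_\omega(w)=V(w,a)-\max_{\hat a}\frac{\Delta(w,a,\hat a)}{\omega(\hat a)} .$$

Starting from $\mu_0=0$, let $\hat a_t$ attain this maximum at $w_{a,\mu_t}$, and set

$$\mu_{t+1}=(1-\gamma_t)\mu_t+\gamma_t\frac{\delta_{\hat a_t}}{\omega(\hat a_t)},\qquad\gamma_t=\frac2{t+2}.$$

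Step 2 is the case $\omega\equiv\eta$.

**Lemma 3.** Assume (A1) and (A2). For $k\ge1$, the measure $\mu_k$ has at most $k$ atoms, $\int\omega\,d\mu_k=1$, and

$$D(a,\mu_k)\le\max_{t<k}V_\omega(w_{a,\mu_t})+\frac{8\chi^2}{\sigma\eta^2k}.$$

*Proof.* The first two claims follow from the recursion, since $\gamma_0=1$. Each $\mu_t$ has mass at most $1/\eta$, so $\|r_a(\mu_{t+1})-r_a(\mu_t)\|_a\le2\gamma_t\chi/\eta$. Put $K_1=2\chi^2/(\sigma\eta^2)$. Since $\mathcal L$ is affine in $\mu$, (8) gives

$$D(a,\mu_{t+1})\le(1-\gamma_t)D(a,\mu_t)+\gamma_tV_\omega(w_{a,\mu_t})+K_1\gamma_t^2 .$$

The numbers $d_t=D(a,\mu_t)-\max_{i<k}V_\omega(w_{a,\mu_i})$ therefore satisfy $d_{t+1}\le(1-\gamma_t)d_t+K_1\gamma_t^2$ for $t<k$. In particular $d_1\le K_1$. Induction, using $(t+1)(t+3)\le(t+2)^2$, gives $d_t\le4K_1/(t+2)$ for $1\le t\le k$. □

### 4.3 Analysis of Step 3

The next lemma takes the place of a constraint qualification. The corrected contract need not implement the original target action.

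**Lemma 4.** Let $w\in\mathcal W(a)$ and $\eta>0$. Suppose that $w$ is bounded, or that (A1) and (A2) hold. Then (6) has a unique solution $w^\eta\ge\underline w$, and the agent has a best response to it. If $V(w,a)\ge v_0+C_0\eta$, then every best response $a'$ makes $(w^\eta,a')$ feasible, and

$$V(w^\eta,a')\ge V(w,a)-C_0\eta-\Delta(w,a,a')/\eta.\tag{9}$$

Whether or not that condition on $V(w,a)$ holds,

$$V(w,a)-R(w,a)/\eta\le\operatorname{val}(\mathrm P)+C_0\eta.\tag{10}$$

*Proof.* The function $t\mapsto u(t)-\eta[v(\pi(x)-t)-v_0]$ is continuous, strictly increasing and unbounded above. At $t=\underline w$ it is at most $u(\underline w)$. So $w^\eta$ exists and is unique.

Suppose that $w^\eta(x)>w(x)$. Then (6) gives $\pi(x)-w^\eta(x)>\pi_--w_0$, and hence $w^\eta(x)<\bar w:=w_0+\pi_+-\pi_-$. At such $x$, concavity gives

$$u'(\bar w)(w^\eta-w)\le\eta[v(\pi_+-\underline w)-v_0],$$

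$$v(\pi-w)-v(\pi-w^\eta)\le v'(\pi_--w_0)(w^\eta-w).$$

Where $w^\eta\le w$, the principal loses nothing. It follows that

$$V(w^\eta,a)\ge V(w,a)-C_0\eta\qquad\text{and}\qquad w^\eta\le\max\{w,\bar w\}.$$

Under either hypothesis, $U(w,\cdot)$ and $U(w^\eta,\cdot)$ are therefore finite and continuous. So a best response $a'$ exists. Integrating (6) gives

$$U(w^\eta,\hat a)=U(w,\hat a)+\eta[V(w^\eta,\hat a)-v_0]\qquad\text{for every }\hat a.$$

The inequality $U(w^\eta,a')\ge U(w^\eta,a)$ thus becomes $V(w^\eta,a')\ge V(w^\eta,a)-\Delta(w,a,a')/\eta$, which proves (9).

If $V(w,a)\ge v_0+C_0\eta$, then $V(w^\eta,a)\ge v_0$, and so

$$U(w^\eta,a')\ge U(w^\eta,a)\ge U(w,a)\ge\underline U.$$

This proves feasibility, and (10) follows from (9). In the remaining case, (10) follows from $R\ge0$ and $\operatorname{val}(\mathrm P)\ge v_0$. □

*Proof of Theorem 4.* Let $(w,a)$ be the pair selected in Step 2. Applying (7) and Lemma 3 at every admissible action gives

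$$\operatorname{val}(\mathrm{SAND}_k)\le V(w,a)-\frac{R(w,a)}\eta+\eta+\frac{8\chi^2}{\sigma\eta^2k}.$$

In both branches of Step 3, every best response gives a feasible pair worth at least $V(w,a)-R(w,a)/\eta-C_0\eta$. For $w^\eta$ this is Lemma 4. For $w_0$ it holds because the payoff is at least $v_0$. The last claim follows from Lemma 1. □

### 4.4 An example

For particular families the same lemmas give faster rates. The moment matching below is standard for normal mixtures; see Ghosal and van der Vaart (2001).

**Example 3.** Let output be normal with mean $a\in[0,1]$ and variance one. Let $u=\log$, $\underline w=1$ and $v(t)=t$, and let $c$ be any continuous function. Then (A1) holds with $\sigma=1$. In terms of Hermite polynomials,

$$r_a(\hat a)=\sum_{j\ge1}\frac{(\hat a-a)^j}{j!}\,\mathrm{He}_j(x-a).$$

The terms are orthogonal in $\mathcal H_a$, with squared norms at most $1/j!$. So (A2) holds, and the sum over $j\ge k$ has squared norm at most $2/k!$.

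First let $\pi$ be bounded. Run Step 2 for many rounds. By Lemma 3 and (10), this gives a measure $\mu$ of mass $1/\eta$ for which $D(a,\mu)$ exceeds $\operatorname{val}(\mathrm P)+C_0\eta$ by as little as we wish.

The nonnegative measures on the support of $\mu$ that share its moments of degrees $0,\dots,k-1$ form a polytope. Its vertices have at most $k$ atoms. Some vertex $\nu$ has $\mathcal L(w_{a,\mu},\nu)\le D(a,\mu)$, and every vertex has $\|r_a(\nu)-r_a(\mu)\|_a^2\le8/(\eta^2k!)$. By (7) and (8),

$$G_k\le C_0\eta+\frac4{\eta^2k!},\qquad\text{and hence}\qquad G_k\le(C_0+4)(k!)^{-1/3}.$$

Now let $\pi(x)=x$. Truncating $\pi$ at $\pm T$, with $T\ge2$, changes every $V(w,a)$ by at most $\exp(-(T-1)^2/2)$ and gives $C_0=O(T^2)$. Taking $T=1+\sqrt{\log k!}$ yields

$$G_k=O\big(k\log k\,(k!)^{-1/3}\big).$$

Thus $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ alternate actions suffice for accuracy $\varepsilon$, however many local maxima the agent's problem has. ◀

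## 5 Conclusion

One alternate action does not make the sandwich relaxation tight, even under MLRP. One lottery does whenever the value of output is bounded. Under (A1) and (A2), the worst-case error with $k$ actions is governed by the smoothness of the output density and the dimension of the action. For scalar actions and $s\ge2$, MLRP leaves that rate unchanged. We have not determined whether the logarithm in Theorem 3 is necessary when $s=2$.

## A Appendix: Technical proofs

### A.1 A thinning lemma

**Lemma 5.** Let $f$ be $s$-smooth with constant $L$. There is a constant $K=K(s,d,L)\ge1$ with the following property. Let $a\in\mathbb A$ and let $n\ge1$ be an integer. Let $\mu\ge0$ have mass $M>0$ and finite support of diameter at most $\rho$. Then there is a random measure $\nu\ge0$ on that support, with mass $M$ and at most $Kn$ atoms, such that

$$\mathbb E\nu=\mu,\qquad\mathbb E\|r_a(\nu)-r_a(\mu)\|_a^2\le KM^2\rho^{2s}n^{-\alpha}.$$

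*Proof.* Partition a cube of side $\rho$ containing the support into at most $2^dn$ cells of diameter at most $\rho'=\sqrt d\,\rho\,n^{-1/d}$. If a cell has mass $M'>0$, split the restriction of $\mu$ to it into $\lceil nM'/M\rceil$ equal measures. This writes $\mu$ as a sum of at most $(2^d+1)n$ measures $\mu^i$. Each lies in one cell and has mass $M_i\le M/n$.

The nonnegative measures on the support of $\mu^i$ that share its moments of degree less than $s$ form a polytope. Each vertex has at most $\binom{s-1+d}{d}$ atoms, the number of moment equations. Write $\mu^i$ as a convex combination of vertices, and draw a vertex $\nu^i$ with those probabilities, independently over $i$.

Subtracting the polynomial $Q$ associated with a support point of $\mu^i$ gives

$$\|r_a(\nu^i)-r_a(\mu^i)\|_a\le2M_iL(\rho')^s.$$

These differences are independent and have mean zero. For $\nu=\sum_i\nu^i$, the mean squared error is therefore at most

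$$4L^2(\rho')^{2s}\sum_iM_i^2\le4L^2d^sM^2\rho^{2s}n^{-\alpha}.\qquad\square$$

Under (A1) and (A2), whenever $\mathbb E\nu=\mu$, taking expectations in (8) gives

$$\mathbb E\,D(a,\nu)\le D(a,\mu)+\frac1{2\sigma}\mathbb E\|r_a(\nu)-r_a(\mu)\|_a^2.\tag{11}$$

### A.2 Proof of Theorem 1

If $a$ is not admissible, then $S(a,\mu)=-\infty$. So fix an admissible $a$.

*Part (i).* Let $\mathcal B$ be the set of bounded contracts in $\mathcal W(a)$. It is nonempty, and convex in the variable $u(w)$. On $\mathcal B\times\mathcal P_\infty$, the function $V(w,a)-\Delta(w,a,\mu)/\eta$ is real-valued and concave in $u(w)$. It is affine and continuous in $\mu$ on the weakly compact convex set $\mathcal P_\infty$. Under these conditions, the minimax theorem of Fan (1953) gives

$$\min_\mu\sup_{w\in\mathcal B}\{V(w,a)-\Delta(w,a,\mu)/\eta\}=\sup_{w\in\mathcal B}\{V(w,a)-R(w,a)/\eta\}.$$

We claim that the inner supremum on the left is at least $S(a,\mu)$. Let $w\in\mathcal W(a)$ satisfy $\Delta(w,a,\mu)\le0$. Choose $\bar z$ in the range of $u$ with $\bar z>\underline U+c(a)$, and define bounded contracts $w_n$ by

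$$u(w_n)=(1-t_n)\,u(\min\{w,n\})+t_n\bar z.$$

By monotone convergence, we can choose $t_n\to0$ so that $w_n\in\mathcal B$ for large $n$, and then $\Delta(w_n,a,\mu)\to\Delta(w,a,\mu)$. Truncation raises $V$, so concavity gives $\liminf V(w_n,a)\ge V(w,a)$. This proves the claim. Together with (10), it yields

$$\inf_\mu S(a,\mu)\le\sup_{w\in\mathcal B}\{V(w,a)-R(w,a)/\eta\}\le\operatorname{val}(\mathrm P)+C_0\eta.\tag{12}$$

Letting $\eta\to0$ proves that $G_\infty=0$.

Now assume (A1) and (A2) and take $a=a^*$. The left side of (12) equals $\operatorname{val}(\mathrm P)$. Since $V$ is bounded above, letting $\eta\to0$ produces contracts in $\mathcal W(a^*)$ along which $R\to0$ and $\liminf V\ge\operatorname{val}(\mathrm P)$. By (1), their utility schedules are bounded in $\mathcal H_{a^*}$.

By weak compactness and Mazur's lemma, convex combinations of tails of this sequence converge in norm and almost everywhere to some $z^*$. These combinations retain both limiting properties, because $R$ is convex and $V$ is concave in $u(w)$. By (A2), IR and every no-jump constraint hold in the limit.

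Extend $\phi$ by $-\infty$ at $z=\sup u$ when this is finite. Fatou's lemma gives $E_{a^*}\phi(x,z^*)\ge\operatorname{val}(\mathrm P)$. So $z^*=u(w^*)$ almost everywhere for a contract $w^*$, and $(w^*,a^*)$ is optimal.

Finally, let $w_n$ and $\mu_n$ be as in the statement. The midpoint of $u(w_n)$ and $z^*$ is feasible for the problem defining $S(a^*,\mu_n)$. By (A1),

$$\tfrac\sigma8\|u(w_n)-z^*\|_{a^*}^2\le S(a^*,\mu_n)-\tfrac12V(w_n,a^*)-\tfrac12\operatorname{val}(\mathrm P)\longrightarrow0 .$$

*Part (ii).* Combine (7), (10) and Lemma 3 with $\omega\equiv\eta$. This gives $G_k\le C_0\eta+8\chi^2/(\sigma\eta^2k)$. Take $\eta=k^{-1/3}$.

*Part (iii).* With sufficiently many rounds, Lemma 3 and (10) give a finitely supported $\mu$ of mass $1/\eta$ such that $D(a,\mu)\le\operatorname{val}(\mathrm P)+(C_0+1)\eta$. For $k\ge K$, apply Lemma 5 with $n=\lfloor k/K\rfloor$. By (7) and (11),

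$$G_k\le(C_0+1)\eta+\frac{K(\operatorname{diam}\mathbb A)^{2s}}{2\sigma\eta^2}\Big(\frac{2K}k\Big)^{\alpha}.$$

Take $\eta=k^{-\alpha/3}$. For $k<K$, use part (ii) and enlarge the constant. □

### A.3 Proof of Theorem 2

*Part (i).* We modify Example 1 so that the central action is slightly more profitable than the actions around it, but is threatened by $N$ deviations. These deviations leave orthogonal traces in output. Deterring $k$ of them is cheap, while deterring all $N$ is not.

**Construction.** Keep $\mathcal X,\mathbb A,u,v,\underline w$ and the formulas for $Z,\pi,\underline U$ from Example 1. Now take $\kappa=1/\beta$, where $\beta\le1/512$ is a small constant fixed below. Let $N$ be a power of two with $N_0k\le N<2N_0k$, where $N_0$ is a large constant. Set

$$B=\beta N^{-s},\qquad\eta=(B^2/N)^{1/3},\qquad M=4(\kappa+1),\qquad\varepsilon=M\eta^2 .$$

Since $s\ge2$, we have $\eta\le N^{-5/3}$. Hence $B^2=N\eta^3\le\eta^2$. Constants in $O(\cdot)$ below do not depend on $k$ or $N_0$.

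Choose smooth functions as follows.

- Let $\xi:\mathbb A\to[0,1]$ vanish on $[\frac38,\frac58]$ and equal one outside $(\frac5{16},\frac{11}{16})$.
- Let $\psi:\mathbb R\to[0,1]$ be supported in $(-\frac1{16},\frac1{16})$, with $\psi(0)=1$. For $j=1,\dots,N$, put $\psi_j(a)=\psi(N(a-a_j))$. Choose the $a_j$ so that the supports are disjoint, with half in $[\frac38,\frac7{16}]$ and half in $[\frac9{16},\frac58]$. Let $\Psi=\sum_j\psi_j$.
- Let $q$ be supported in $(0,1)$ and orthogonal to polynomials of degree at most two, with $\int q^2=1$. Let $(H_{ji})$ be an $N\times N$ Hadamard matrix, and put
$$q_j(x)=\sum_{i=1}^NH_{ji}\,q\big(N(x+1)/2-i+1\big).$$

The $q_j$ are orthonormal for $\langle\cdot\rangle$ and orthogonal to polynomials of degree at most two. They satisfy $|q_j|=O(1)$ and $|q_j'|=O(N)$. Define

$$p(a)=\eta\,\psi(a-\tfrac12)-\beta\xi(a),\qquad h(x,a)=p(a)e(x)+B\sum_j\psi_j(a)q_j(x),$$

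$$f=\tfrac12(1+ax+h),\qquad c(a)=\tfrac a3-\varepsilon\Psi(a).$$

Take $N_0$ large enough that $\eta\le\beta$. Since $s\ge2$, the functions $h,h_a,h_x,h_{ax}$ are then bounded by an absolute constant times $\beta$. At $h=0$ we have $4(ff_{ax}-f_af_x)=1$. So for small $\beta$, MLRP holds and $\frac15\le2f\le2$.

The $a$-derivatives of $f$ through order $s$ are bounded uniformly in $k$. This gives (A2) and $s$-smoothness. Condition (A1) holds with $\sigma=1$, and we may take $w_0=(Z+1)^2/2$.

As $N_0\to\infty$, we have $c'\to\frac13$ and $c''\to0$ uniformly, because $\varepsilon N^2\to0$. Relabeling actions by $\sqrt a$ therefore makes the cost increasing and convex. This preserves MLRP, uniform derivative bounds and all optimal values. We continue with the original label.

With $y$ as in Example 1, orthogonality shows that (3) and (4) still hold. The agent's utility is now

$$U(w,a)=Z+\langle y\rangle+ay_1+p(a)y_2+\sum_j\psi_j(a)\big(B\langle q_jy\rangle+\varepsilon\big).\tag{13}$$

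**Claim.** Every feasible pair satisfies $V(w,a)+Zt\le O(\eta^2)$, where $t=U(w,a)-Z\ge0$.

*Proof of the claim.* Note that $E_ay=t-\varepsilon\Psi(a)$. If $\xi(a)\ge\frac12$, then $\Psi(a)=0$ and $\kappa p(a)\le-\frac12$. The claim then follows from (4).

Otherwise $a\in(\frac5{16},\frac{11}{16})$, and $p=p(a)$ satisfies $\beta/2\le p+\beta\le2\beta$. Put $\Lambda=B\|y\|+\varepsilon$. By (13), the no-jump constraints at the endpoints imply

$$(a-\tfrac14)y_1+(p+\beta)y_2\ge-\Lambda,\qquad(a-\tfrac34)y_1+(p+\beta)y_2\ge-\Lambda .$$

A convex combination eliminates $y_1$ and gives $y_2\ge-2\Lambda/\beta$. The first inequality also gives

$$(1-\tfrac{a^2}3)y_1+ay_2\ge\gamma y_2-16\Lambda,\qquad\text{where }\ \gamma=a-\frac{(1-a^2/3)(p+\beta)}{a-1/4}\in[\tfrac14,1].$$

Thus $(1-\frac{a^2}3)y_1+ay_2\ge\frac14y_2^+-O(\Lambda)$, where $y_2^+=\max\{y_2,0\}$. Moreover,

$$|\langle(x-\tfrac a3)hy\rangle|\le(|p|+2B)\|y\|.$$

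Substitute these bounds in (3) and use $B\le\eta$:

$$\begin{aligned}V+Zt&\le\kappa p-\tfrac14y_2^++\big(|p|+O(\eta)\big)\|y\|-\tfrac1{10}\|y\|^2+O(\eta^2)\\&\le\kappa p+10p^2-\tfrac14y_2^+-\tfrac1{20}\|y\|^2+O(\eta^2).\end{aligned}\tag{14}$$

If $p\le0$, then $\kappa p+10p^2\le0$ and we are done.

If $p>0$, then $p\le\eta$, $a\in(\frac7{16},\frac9{16})$ and $\Psi(a)=0$. Some mixture of the uniform distributions on the left and right groups of points $a_j$ has mean $a$. Its weights are at most $2/N$. Averaging the no-jump constraints at the $a_j$ with these weights, and using orthonormality, gives

$$py_2\ge\varepsilon-B\sqrt{2/N}\,\|y\|,\qquad\text{so}\qquad y_2^+\ge M\eta-\sqrt{2\eta}\,\|y\|.$$

Since $\frac14\sqrt{2\eta}\,\|y\|-\frac1{20}\|y\|^2\le\frac58\eta$, inequality (14) gives

$$V+Zt\le\big(\kappa-\tfrac M4+\tfrac58\big)\eta+O(\eta^2)\le O(\eta^2).$$

This proves the claim.

**The tight bound.** Along a maximizing sequence for (P), the functions $y$ are bounded in $L^2$ by (1). Pass to a subsequence on which $y$ converges weakly and $a$ converges. The densities then converge uniformly. So the constraints and the agent's utility pass to the limit, and $V$ is upper semicontinuous. Hence (P) has a solution. The same argument shows that the tight bound $b$ is attained.

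The pair $y=0$, $a=a_1$ is feasible and has $V=0$. The claim therefore gives

$$0\le\operatorname{val}(\mathrm P)\le O(\eta^2),\qquad b=Z+t^*\ \text{ with }\ 0\le t^*\le O(\eta^2).$$

**The relaxation.** Take the target $a=\frac12$ and any $k$ alternate actions. Let $J$ be the set of $j$ for which $\psi_j$ is positive at one of them, so that $|J|\le k$. Put

$$y=t^*-\frac\varepsilon B\sum_{j\in J}q_j .$$

By (13), the agent receives exactly $b$ at the target and at each alternate action. Since $\varepsilon/B=M\sqrt{\eta/N}$, we have $\sup|y|=O(\sqrt{N\eta})$. So the minimum wage is respected for large $N_0$.

Also $y_1=y_2=0$ and $\|y\|^2\le(t^*)^2+M^2\eta/N_0$. By (3),

$$V(w,\tfrac12)\ge\kappa\eta-M^2\eta/N_0-O(\eta^{3/2}).$$

For large $N_0$ the gap is thus at least $\kappa\eta/2$. This is of order $k^{-(1+2s)/3}$.

*Parts (ii) and (iii).* Let $N=N_0k$ with $N_0$ large. Take $B=\frac12N^{-s/d}$ for (ii) and $B=\frac12$ for (iii). Set $\eta=(B^2/N)^{1/3}$ and $\varepsilon=3\eta^2$. Output is $(x_0,\dots,x_N)\in\{-1,1\}^{N+1}$. Densities, $\langle\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution. The actions are as follows, for $j=1,\dots,N$.

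| Action | Density | Cost |
|---|---|---|
| $a^0$ | $1+\eta x_0$ | $\eta$ |
| $a_j^+$ | $1+Bx_j$ | $-\varepsilon$ |
| $a_j^-$ | $(1-x_0/2)(1+Bx_j)$ | $-\frac12-\varepsilon$ |

The densities lie in $[\frac14,\frac94]$, so (A2) holds uniformly. For (ii), place $a^0$, the $a_j^+$ and the $a_j^-$ in three fixed disjoint closed cubes. Within a cube, use a grid with spacing of order $N^{-1/d}$. Densities within a cube differ by $O(B)$. So $f$ is $s$-smooth with a uniform constant, using constant polynomials $Q$.

Keep $u,v,\underline w$ from Example 1. Let $\underline U=3$ and $\pi=\frac12(3+x_0)^2+x_0$, and write $u(w)=3+x_0+y$. Then

$$U(w,a)=3+E_ay+\varepsilon\mathbf 1\{a\ne a^0\},\qquad V(w,a)=E_a\big[x_0-3y-x_0y-\tfrac12y^2\big].$$

Consider a feasible pair.

- At $a_j^-$, IR and the bound $-x_0y-\frac12y^2\le\frac12$ give $V\le3\varepsilon$.
- At $a_j^+$, the no-jump constraint at $a_j^-$ gives $E_a[x_0y]\ge0$. Again $V\le3\varepsilon$.
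- At $a^0$, averaging the no-jump constraints at the $a_j^+$ gives $\langle x_0y\rangle\ge3\eta-\sqrt\eta\,\|y\|$. Also $E_a[x_0y]=(1-\eta^2)\langle x_0y\rangle+\eta E_ay$ and $E_ay\ge0$. For $\eta\le\frac12$,
$$V\le\eta-\tfrac94\eta+\sqrt\eta\,\|y\|-\tfrac14\|y\|^2<0.$$

Hence $\operatorname{val}(\mathrm P)\le9\eta^2$.

Given $k$ alternate actions, choose a nonempty set $J\subset\{1,\dots,N\}$ that contains their indices and has $|J|\le k$. Put $T=\sum_{j\in J}x_j$. Since $\langle T^2\rangle=|J|$ and $\langle T^4\rangle\le3|J|^2$, Hölder's inequality gives $\langle|T|\rangle\ge\sqrt{|J|/3}$. By symmetry, $\langle x_j\operatorname{sign}T\rangle\ge1/\sqrt{3k}$ for $j\in J$. Therefore

$$y=-\frac\varepsilon B\sqrt{3k}\,\operatorname{sign}T$$

satisfies IR at $a^0$ and each of the $k$ no-jump constraints. Since $y^2\le27\eta/N_0$, it respects the minimum wage and gives $V(w,a^0)\ge\eta-14\eta/N_0$. For large $N_0$ we obtain $G_k\ge\eta/2$, as required. □

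### A.4 Proof of Theorem 3

*Part (i).* Write $V^\theta(w,a)=V(w,a)+\theta\cdot m(a)$, and let $F(\theta)$ be the value of (P) at prices $\theta$. Put $\bar g=\sup|g|$. The feasible set does not depend on $\theta$, so $F$ is finite, convex and $\bar g$-Lipschitz.

By Alexandrov's theorem, a finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Fix such a point $\theta$. Using also the Lipschitz bound, there are $m^*$ with $|m^*|\le\bar g$ and $\Gamma>0$ such that

$$F(\theta+h)\le F(\theta)+m^*\cdot h+\Gamma|h|^2\qquad\text{for all }h\in\mathbb R^n.\tag{15}$$

Choose $\pi_-<\pi_+$ with $\pi_-+\bar g\le\pi+\theta\cdot g\le\pi_+-\bar g$. Lemma 4 then applies, with the same $v_0$ and $C_0$, at every price vector $\theta+h$ with $|h|\le1$. Also $F(\theta)\ge v_0+\bar g$. Fix $\tau>0$ with $2\tau\Gamma\le1$ and $2\tau\bar g\le1$.

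Let $a$ be admissible, let $\varepsilon=k^{-\alpha}$, and define

$$\omega(\hat a)=\frac{\varepsilon+\tau\ell^2|\hat a-a|^2}{4C_0}.$$

We first show that, at prices $\theta$,

$$V_\omega(w)\le F(\theta)+\varepsilon\qquad\text{for all }w\in\mathcal W(a).\tag{16}$$

Put $Y=V^\theta(w,a)-F(\theta)$. If $Y\le\varepsilon$, then (16) is immediate. Otherwise set

$$\eta=\frac Y{2C_0},\qquad h=\tau(m(a)-m^*).$$

Then $|h|\le1$ and $V^{\theta+h}(w,a)\ge v_0+Y\geq v_0+C_0\eta$. Lemma 4, at prices $\theta+h$, gives a feasible pair $(w^\eta,a')$ with

$$V^{\theta+h}(w^\eta,a')\ge F(\theta)+\tfrac Y2+h\cdot m(a)-\Delta(w,a,a')/\eta .$$

This pair is also feasible at prices $\theta+h'$, where $h'=\tau(m(a')-m^*)$. By (15),

$$V^{\theta+h}(w^\eta,a')\le F(\theta)+m^*\cdot h'+\Gamma|h'|^2+(h-h')\cdot m(a').$$

Combining the two inequalities and using $\Gamma\le1/(2\tau)$,

$$\frac{\Delta(w,a,a')}\eta\ge\frac Y2+\frac{h\cdot(h-h')+|h'|^2}\tau-\Gamma|h'|^2\ge\frac Y2+\frac{|h-h'|^2}{2\tau}\ge\frac{\varepsilon+\tau\ell^2|a-a'|^2}2 .$$

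Thus $\Delta(w,a,a')\ge Y\omega(a')$, so $V_\omega(w)\le F(\theta)$. This proves (16).

With sufficiently many rounds, Lemma 3 now gives a finitely supported $\mu$ with

$$\int\omega\,d\mu=1,\qquad D(a,\mu)\le F(\theta)+2\varepsilon.$$

It remains to thin $\mu$. All constants below are independent of $a$ and $k$. By rescaling, assume that $\operatorname{diam}\mathbb A\le1$.

Let $J=O(\log k)$ be the least integer with $4^{-J}\le\varepsilon$. Split $\mu$ into its restrictions to the shells $2^{-j-1}<|\hat a-a|\le2^{-j}$, for $0\le j<J$, and to the ball $|\hat a-a|\le2^{-J}$. Call their masses $M_0,\dots,M_J$. On the $j$-th piece, $\omega$ is at least a constant times $4^{-j}$. Hence

$$\sum_j4^{-j}M_j=O(1).$$

Apply Lemma 5 independently to the nonzero pieces, with parameters $n_j$, and add the results. The sum $\nu$ has $\mathbb E\nu=\mu$, has at most $K\sum_jn_j$ atoms, and satisfies

$$\mathbb E\|r_a(\nu)-r_a(\mu)\|_a^2=O\Big(\sum_j(4^{-j}M_j)^2\,4^{-j(s-2)}n_j^{-\alpha}\Big)=O\Big(\max_j4^{-j(s-2)}n_j^{-\alpha}\Big).$$

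Choose

$$n_j=\Big\lfloor\frac k{K(J+1)}\Big\rfloor\ \text{ if }s=2,\qquad n_j=\Big\lfloor\frac k{2K(j+1)^2}\Big\rfloor\ \text{ if }s\ge3.$$

For large $k$, every $n_j$ is at least one and $\nu$ has at most $k$ atoms. The mean squared error is $O((\log k/k)^\alpha)$ in the first case and $O(k^{-\alpha})$ in the second. Part (i) follows from (7) and (11).

*Part (ii).* Choose $\gamma>1$ with $2\gamma(1+s/d)-1\le\alpha'$. Let

$$\mathbb A=\{0\}\cup\mathbb A',\qquad\mathbb A'=\big[-\tfrac1{4d},-\tfrac1{8d}\big]^d.$$

For small $c_1>0$, the cube $\mathbb A'$ contains disjoint open balls with centers $a_j$ and radii $\rho_j=c_1j^{-\gamma/d}$, for $j\ge1$. Indeed, choose each $a_j$ in the concentric cube of half the side, outside the balls of radius $2\rho_i$ about the earlier centers. This is possible because $\sum_i\rho_i^d$ is as small as we wish.

On $\mathcal X=[0,1]$, let $g_1,\dots,g_d,q_1,q_2,\dots$ be distinct Rademacher functions. They are orthonormal, have mean zero and take the values $\pm1$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth and supported in the open unit ball, with $\psi(0)=1$. Define

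$$f(x,a)=1+a\cdot g(x)+\sum_j\rho_j^s\,\psi\Big(\frac{a-a_j}{\rho_j}\Big)q_j(x).$$

Then $\frac12\le f\le\frac32$ and $m(a)=a$. The partial sums have uniformly bounded $a$-derivatives of order $s$, and their lower-order derivatives converge uniformly. So (A2) holds and $f$ is $s$-smooth.

Keep $u,v,\underline w$ from Example 1 and let $\pi=0$. Put

$$\underline U=Z=1+\sum_jj^{-\gamma},\qquad z^*=Z-\sum_jj^{-\gamma}r_0(a_j),\qquad c(a)=E_az^*-Z.$$

Here $r_0(a_j)=a_j\cdot g+\rho_j^sq_j$. Under the utility schedule $z^*$, every action gives the agent $Z$.

If $z^*+y$ implements action $0$, then $E_0y\ge0$ and $E_0[y\,r_0(a_j)]\le0$ for every $j$. Hence $E_0[z^*y]\ge0$. The least wage bill for action $0$ is therefore $\frac12\|z^*\|_0^2$.

Suppose that every coordinate of $\theta$ exceeds $4\|z^*\|_0^2$. An action $a\in\mathbb A'$ then yields at most $\theta\cdot a<-\frac12\|z^*\|_0^2$. On this open set of prices, $F(\theta)=-\frac12\|z^*\|_0^2$.

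Take the target $0$ and any $k$ alternate actions. Let $J$ index the balls that contain one of them, so that $|J|\le k$. The schedule

$$z=z^*+\sum_{j\notin J}j^{-\gamma}\rho_j^sq_j$$

satisfies $z\ge1$, so it respects the minimum wage. It gives the agent $Z$ at the target and at every alternate action. Relative to $z^*$, it lowers the wage bill by

$$\frac12\sum_{j\notin J}j^{-2\gamma}\rho_j^{2s}\ \ge\ \frac{c_1^{2s}}2\sum_{j>k}j^{-2\gamma(1+s/d)}\ \ge\ c_*k^{-\alpha'}.$$

Hence $G_k\ge c_*k^{-\alpha'}$ for all $k$. □
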